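# Balls & Leaky Bins with Local Sampling

Claude

*Autonomous unpublished manuscript*

### Tight Worst-Case Bounds for Two Choices

**Abstract.** In the leaky bins process of Berenbrink et al., each of $n$ generators creates a ball with probability $\lambda<1$ per round. The balls are allocated in parallel to $n$ bins, each of which serves one ball per round. With uniform sampling, the maximum load is $O\big(\frac1{1-\lambda}\log\frac n{1-\lambda}\big)$ for one choice and $O\big(\log\frac n{1-\lambda}\big)$ for two. The first bound remains true if every generator samples from its own distribution, provided that these distributions form a doubly stochastic matrix. We determine what remains of the second.

Suppose the matrix has expansion at least $\phi\ge0$, and let $\gamma=\phi+1-\lambda$. Starting from the empty system, the expected maximum load with two choices is
$$O\Big(\frac{\log(1+\gamma n)}{\gamma}+\log\frac1{1-\lambda}\Big)$$
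in every round. We construct matrices with constantly many non-zero entries per row and column that attain this bound in equilibrium, with ties broken by a fair coin. They exist for all $\lambda\in[1/4,1)$, all $\phi$ below a small constant, and all large $n$ divisible by a fixed constant. In particular, for $n^{-0.99}\le1-\lambda\le3/4$ there are instances on which the second choice gains at most a constant factor.

## 1 Introduction

The clients of a distributed service often prefer a few nearby servers. A minimal requirement on such preferences is that they are balanced, so that every server is sampled at the same total rate. This suffices when each request goes to a single sampled server. We ask whether it also preserves the benefit of comparing two servers.

We study the question in the leaky bins model of Berenbrink, Friedetzky, Kling, Mallmann-Trenn, Nagel and Wastell [6]. There are $n$ generators (clients), each producing a ball with probability $\lambda$ per round, and $n$ bins (servers), each consuming one ball per round. For uniform sampling, they bound the maximum load in any fixed round, with high probability, by $O\big(\frac1{1-\lambda}\log\frac n{1-\lambda}\big)$ for the 1-choice process. For the 2-choice process and $\lambda\geq1/4$, their bound is $O\big(\log\frac n{1-\lambda}\big)$.

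We let generator $g$ sample from row $g$ of a doubly stochastic matrix $P$. With one choice, the number of balls that a bin receives in a round is still a sum of independent indicators with mean $\lambda$. This is all that the 1-choice upper bound of [6] needs, so it holds for every $P$.

One might expect the 2-choice bound to be just as robust. Known lower bounds for graphs with poor expansion exploit fluctuations in the demand on a region. Here a generator never emits more than a bin can serve, so an isolated group of generators and bins is never offered more than its capacity. Indeed, if the system splits into components of constant size, then Theorem 2.2, applied to each component, gives the bound of [6].

Nevertheless, the exponential gain can be lost entirely. Let $\phi$ be a lower bound on the expansion of $P$ (Section 1.2), and define
$$\varepsilon:=1-\lambda,\qquad \gamma:=\phi+\varepsilon,\qquad \Lambda:=\frac{\ln(1+\gamma n)}{\gamma}+\ln\frac1\varepsilon .$$
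We prove the following for the 2-choice process.

**Upper Bound:** For every $P$ and every $\lambda<1$ the process is stable, and its maximum load in any round is $O(\Lambda)$, in expectation and with high probability. For constant $\phi>0$ this extends the bound of [6] to all expanding matrices. Without any expansion the load is still $O(n+\log\frac1\varepsilon)$.

**Lower Bound:** Let $\lambda\ge1/4$, let $\phi$ be at most a small constant, and let $n$ be a large multiple of a fixed constant. Then there is a sparse $P$ with expansion at least $\phi$ whose stationary expected maximum load is $\Omega(\Lambda)$.

For $\phi=0$ and these $n$ and $\lambda$, the worst-case expected loads are as follows. Here $\delta>0$ is any constant.

| Slack $\varepsilon=1-\lambda$ | Maximum load | Average load |
|---|---|---|
| $\varepsilon\ge n^{-1+\delta}$ | $\Theta(\varepsilon^{-1}\log n)$ | $\Theta(\varepsilon^{-1})$ |
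| $1/n\le\varepsilon\le n^{-1+\delta}$ | $\Theta(\varepsilon^{-1}\log(1+\varepsilon n))$ | $\Theta(\varepsilon^{-1})$ |
| $\varepsilon\le1/n$ | $\Theta(n+\log\varepsilon^{-1})$ | $\Theta(n+\log\varepsilon^{-1})$ |

In the first row, the maximum load with two choices matches the upper bound for one choice.

The construction is a ratchet. We find three bins on which the process, with fair tie-breaking, keeps one bin slightly fuller than another. We amplify this bias until the process pumps balls towards a single location.

Our instances can be described by lists: each generator samples uniformly from a list of constant length, and every bin occurs equally often in the lists. The lists contain repetitions. Their length comes from a compactness argument and is not explicit. The lower bound concerns worst-case matrices and makes no claim about uniform sampling.

### 1.1 Related Work

**Sequential Setting.** The advantage of two choices was established by Azar et al. [1] for $n$ balls and by Berenbrink et al. [4] for arbitrarily many.

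**Batches and Infinite Processes.** For batches of size $n$ without deletions, the maximum load exceeds the average by $O(\log n)$ [3]. Los and Sauerwald [13] sharpened this to $\Theta(\log n/\log\log n)$. The work closest to ours is [6], and a variant with finite buffers is analyzed in [5]. These results concern uniform sampling. In [6], a lower bound is proved only for the 1-choice process.

**Graphical Processes.** In the model of Kenthapadi and Panigrahy [12], each ball chooses between the endpoints of a random edge. For regular graphs of conductance $\phi$, Peres, Talwar and Wieder [16] bound the gap between the loads by $O(\phi^{-1}\log n)$. On the cycle, Okechukwu [14] proves a lower bound of $\Omega(\sqrt n)$, and Olesker-Taylor, Sauerwald and Zanetti prove $O(n)$ in equilibrium (see the account in [15]). Better non-greedy strategies, and lower bounds based on random overload of a cut, appear in [2, 15]. In this model the demand on a region fluctuates freely, so these lower bounds do not carry over to generators.

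**Queuing Processes.** Dispatchers with individual server lists have been studied for Poisson arrivals and exponential service times. Sufficiently well-connected systems behave asymptotically like the complete one [18, 19], while limited connectivity forces geometric lower bounds on the occupancy [11]. In those models an isolated group of servers already has queues of order $1/\varepsilon$, in contrast to leaky bins.

**Techniques.** We use exponential potentials as in [6, 16]. An induction over a family of potentials indexed by sets also appears in [15], for a different process. The auxiliary process in Section 3 is a misanthrope process [8], and its monotone coupling is standard. So is the correction of a potential by an approximate solution of the Poisson equation (cf. [10]). That unbiased noise can drive transport through an asymmetric medium is the idea behind Brownian ratchets [17].

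### 1.2 Model & Preliminaries

There are $n\ge2$ generators and $n$ initially empty bins, both indexed by $[n]$. The matrix $P\in[0,1]^{n\times n}$ has all row and column sums equal to one. A round consists of two steps.

1. Every bin that holds a ball deletes one.
2. Independently, every generator $g$ creates a ball with probability $\lambda$. The ball draws two bins independently from row $g$ of $P$ and joins the one that has the smaller load after step 1. Ties are broken by a fair coin.

The model of [6] has $P_{gi}=1/n$ for all $g$ and $i$.

**Notation.** We write $X_i(t)$ for the load of bin $i$ after round $t$. For a vector $x$, let $x(S):=\sum_{i\in S}x_i$, and let $\bar x$ be the average entry. For a set $S$ of bins, let
$$P_g(S):=\sum_{i\in S}P_{gi},\qquad A(S):=\sum_gP_g(S)\big(1-P_g(S)\big).$$
We say that $P$ has *expansion at least* $\phi\in[0,1]$ if $A(S)\ge\phi\min(|S|,n-|S|)$ for all $S$. The uniform matrix has expansion at least $1/2$. The symbol $\preceq$ denotes stochastic order, and $\operatorname{sgn}(0)=0$. *With high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

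**Markov Chain Preliminaries.** We regard $X$ as a chain on the states reachable from the empty state. A round has no arrivals with probability $\varepsilon^n>0$, so this chain is irreducible and aperiodic. Such a chain is either positive recurrent and converges to its stationary distribution, or the probability of every finite set tends to zero [9].

## 2 The Upper Bound

The results of this section hold for every $\lambda<1$ and every doubly stochastic $P$.

**Theorem 2.1 (Stability).** *The chain $X$ is positive recurrent.*

**Theorem 2.2 (Maximum Load).** *There is an absolute constant $C$ with the following property. If $P$ has expansion at least $\phi$, then for every round $t$ and every $z\ge0$,*
$$\Pr\big(\max_iX_i(t)\ge C\Lambda+z\big)\le2^{-z}
\qquad\text{and}\qquad
\mathbb E[\bar X(t)]\le C\Big(\min\Big(n,\frac1\varepsilon\Big)+\ln\frac1\varepsilon\Big).$$
*Both bounds also hold in the stationary distribution.*

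### 2.1 Maximum Load – Proof of Theorem 2.2

We use one potential for each set of bins. Let $\rho_k:=\varepsilon k+\phi\min(k,n-k)$, and define $b_1>\dots>b_n$ and $\Phi_S$ by
$$b_n:=\log_2\frac{56}\varepsilon,\qquad b_k:=b_{k+1}+\frac{6000}{1+\rho_k},\qquad
\Phi_S(x):=2^{\,x(S)-(b_1+\dots+b_{|S|})}.$$
If the bins of $S$ are non-empty and win no comparison against the other bins, then $\Phi_S$ drops in expectation. Otherwise we charge its increase to sets with a much larger potential.

Fix a set $S$ of size $k\ge1$. Let $p_g:=P_g(S)$ and $\rho:=A(S)+\varepsilon k\ge\rho_k$. Define the weights
$$a_i:=\sum_gP_{gi}(1-p_g)\quad(i\in S),\qquad a_j:=\sum_gP_{gj}\,p_g\quad(j\notin S).$$
They lie in $[0,1]$ and satisfy $a(S)=a([n]\setminus S)=A(S)$. Let $\tau:=(b_k+b_{k+1})/2$ if $k<n$, and $\tau:=b_n$ if $k=n$. For a configuration $x$, put
$$D_1:=\{i\in S:x_i\le\tau\},\qquad D_2:=\{j\notin S:x_j>\tau\},\qquad D_3:=\{i\in S:x_i=0\},$$
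$$\Pi_1:=e^{6a(D_1)},\qquad\Pi_2:=e^{6a(D_2)},\qquad\Pi_3:=8^{|D_3|}.$$

**Lemma 2.3.** $\ \mathbb E[\Phi_S(X(t+1))\mid X(t)=x]\le e^{-\rho/8}\,\Phi_S(x)\,(\Pi_1+\Pi_2+\Pi_3)/3.$

*Proof.* Since $\tau\ge1$, a bin of $S\setminus D_1$ is still strictly fuller than any bin outside $S\cup D_2$ after the deletions. Hence a ball can land in $S$ only in two cases. Either both samples lie in $S$, or exactly one does and at least one sample lies in $D_1\cup D_2$. Let $z_g$ be the probability of the second case for the samples of generator $g$. Then $\sum_gz_g\le2a(D_1)+2a(D_2)$.

The function $(2^p-1)/p$ is convex. At $p=1$ it has value $1$ and slope $2\ln2-1<1/2$. Thus $2^p\ge1+p^2+p(1-p)/2$ on $[0,1]$. Using also $p(1-p)/4+\varepsilon p^2\ge\varepsilon p/4$ and $1\le2^p\le2$, we obtain
$$1+\lambda p_g^2+z_g\le2^{p_g}-\frac{p_g(1-p_g)+\varepsilon p_g}4+z_g\le2^{p_g}\exp\Big(z_g-\frac{p_g(1-p_g)+\varepsilon p_g}8\Big).$$
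The generators are independent and $\sum_gp_g=k$. So the number $Y$ of balls entering $S$ satisfies
$$\mathbb E[2^Y]\le2^k\,e^{-\rho/8+2a(D_1)+2a(D_2)}.$$
The set $S$ deletes $k-|D_3|$ balls. Therefore $\Phi_S$ is multiplied in expectation by at most $e^{-\rho/8}(\Pi_1\Pi_2\Pi_3)^{1/3}$. The AM–GM inequality completes the proof. ∎

**Lemma 2.4.**

*(a) If $F\subseteq D_3$, then $\Phi_S(x)\le(\varepsilon/56)^{|F|}\,\Phi_{S\setminus F}(x)$.*

*(b) Let $k<n$. If $F\subseteq D_1$ or $F\subseteq D_2$, and $|F|>\rho_k/200$, then $\Phi_S(x)\le2^{-14|F|}\,\Phi_{S\triangle F}(x)$.*

*Proof.* Part (a) holds because $x(F)=0$ and every $b_j$ is at least $b_n$.

For (b), let $f:=|F|\ge1$. In the two cases, $\log_2(\Phi_{S\triangle F}/\Phi_S)$ is at least
$$\sum_{l=1}^f(b_{k+1-l}-\tau)\qquad\text{and}\qquad\sum_{l=1}^f(\tau-b_{k+l}),$$
respectively. These sums involve only differences $b_j-b_{j+1}$ with $|j-k|<f$. For such $j$ we have $1+\rho_j\le1+\rho_k+2(f-1)\le202f$. So either sum is at least $\sum_{l=1}^f(l-\frac12)\frac{6000}{202f}\ge14f$. ∎

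**Lemma 2.5.** *For all $t$ and all $S\subseteq[n]$ we have $\mathbb E[\Phi_S(X(t))]\le1$.*

*Proof.* We use induction on $t$, for all sets simultaneously. The cases $t=0$ and $S=\emptyset$ are clear. By Lemma 2.3, it suffices to show that $\mathbb E[\Phi_S\Pi_m]\le e^{\rho/8}$ for $m=1,2,3$, where everything is evaluated at $X(t)$.

We have $\Pi_3=\sum_{F\subseteq D_3}7^{|F|}$. Lemma 2.4(a) and the induction hypothesis give
$$\mathbb E[\Phi_S\Pi_3]\le\sum_{F\subseteq S}(\varepsilon/8)^{|F|}\le e^{\varepsilon k/8}\le e^{\rho/8}.$$

Now let $m\in\{1,2\}$. If $k=n$, then $\Pi_m=1$, so assume $k<n$. Put $\beta_i:=e^{6a_i}-1\le e^6a_i$ and $\beta^F:=\prod_{i\in F}\beta_i$, so that $\Pi_m=\sum_{F\subseteq D_m}\beta^F$. With $r:=\rho_k/200$,
$$\sum_{F\subseteq D_m,\ |F|\le r}\beta^F\le e^{6r}\prod_{i\in D_m}(1+e^{-6}\beta_i)\le e^{6r}\,\Pi_m^{1/2}\le\frac{e^{12r}+\Pi_m}2 .$$
Rearranging gives
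$$\Pi_m\le e^{12r}+2\sum_{F\subseteq D_m,\ |F|>r}\beta^F.$$
We multiply by $\Phi_S$ and apply Lemma 2.4(b). We then extend the sum to all non-empty subsets of $S$ (if $m=1$) or of its complement (if $m=2$), and take expectations. Since $2e^6\cdot2^{-14}\le1/16$, the induction hypothesis yields
$$\mathbb E[\Phi_S\Pi_m]\le e^{12r}+\sum_{F\ne\emptyset}\prod_{i\in F}\frac{a_i}{16}\le e^{12r}+e^{A(S)/16}-1\le2e^{\rho/16}-1\le e^{\rho/8}.\qquad∎$$

*Proof of Theorem 2.2 for a fixed round.* Lemma 2.5 for singletons, Markov's inequality and a union bound give $\Pr(\max_iX_i(t)\ge b_1+\log_2n+z)\le2^{-z}$. Since $\rho_k\ge\gamma\min(k,n-k)$,
$$b_1-b_n\le12000\sum_{k=1}^n\frac1{1+\gamma k}\le12000\,\frac{\ln(1+\gamma n)}\gamma .$$
The last fraction decreases in $\gamma$, and $\gamma\le2$, so it is at least $\frac12\ln(1+2n)$. Thus $b_1+\log_2n=O(\Lambda)$.

Lemma 2.5 for $S=[n]$ and Jensen's inequality give
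$$\mathbb E[\bar X(t)]\le\frac{b_1+\dots+b_n}n=b_n+\frac1n\sum_{k<n}\frac{6000k}{1+\rho_k}\le b_n+6000\min(n,1/\varepsilon).\qquad∎$$

### 2.2 Stability – Proof of Theorem 2.1

By the tail bound just proved, some finite set of states has probability at least $1/2$ in every round. Hence $X$ is positive recurrent. Letting $t\to\infty$ and using Fatou's lemma, we also obtain Theorem 2.2 for the stationary distribution. ∎

## 3 The Lower Bound

Call a doubly stochastic matrix *$\Delta$-regular* if all its entries are multiples of $1/\Delta$. Equivalently, each generator samples uniformly from a list of $\Delta$ bins, with repetitions allowed, and each bin occurs $\Delta$ times in total.

**Theorem 3.1 (Lower Bound).** *There are absolute constants $\Delta,M,n_0\in\mathbb N$ and $c,\phi_0>0$ with the following property. Let $n\ge n_0$ be a multiple of $M$, let $\lambda\in[1/4,1)$, and let $\phi\in[0,\phi_0]$. Then there is a $\Delta$-regular matrix with expansion at least $\phi$ whose stationary distribution satisfies:*

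*(a) $\mathbb E[\max_iX_i]\ge c\Lambda$.*

*(b) $\mathbb E[\bar X]\ge c\,\big(\min(n,1/\gamma)+\ln(1/\varepsilon)\big)$.*

*(c) If $\gamma\ge n^{-1+\delta}$ for a constant $\delta\in(0,1)$, then w.h.p. $\max_iX_i\ge c\,\delta\,\gamma^{-1}\ln n$.*

In our matrices, generator $i$ nearly always samples bin $i$. In a typical round, bin $i$ therefore loses one ball and gains one. Occasionally the new ball goes to another bin $j$, which amounts to moving a ball from $i$ to $j$. The following process describes these rare moves.

A *network* is a finite set $V$ of at least two bins with rational weights $w_{ij}\ge0$ for $i\ne j$. We require that the positive weights form a strongly connected digraph and that $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. Its *exchange process* is the continuous-time chain on $\mathbb Z^V$ that moves a ball from $i$ to $j$ at rate
$$w_{ij}\big(1+\operatorname{sgn}(x_i-x_j)\big).$$
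Loads may be negative here. We write $\mathcal L$ for its infinitesimal generator. For each total load $m\in\mathbb Z$ there is a unique stationary law $\pi_m$ (Lemma A.1).

**Lemma 3.2 (Battery).** *There is an absolute constant $C_0$ with the following property. For every $K_0>0$ there are a network, two of its bins $i_+,i_-$, and reals $o_+,o_-$ with $K:=o_+-o_-\ge K_0$, such that*
$$\operatorname{err}(x):=|x_{i_+}-\bar x-o_+|+|x_{i_-}-\bar x-o_-|$$
*has expectation at most $C_0$ under every $\pi_m$.*

We call such a network a *battery*. It holds two bins a distance $K$ apart, with an error that does not grow with $K$.

**Analysis Overview.** Section 3.1 builds a battery from a chain of three-bin cells. Each cell transforms the load distribution of its predecessor. We show that these distributions stay narrow but cannot remain in a bounded region. Section 3.2 places a battery on each node of a subdivided expander and orients the batteries towards a root. Comparisons between adjacent batteries are then offset by about $K$. Section 3.3 shows that the loads follow a cone of slope $K$ around the root, up to a shortfall whose bound does not depend on $K$.

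### 3.1 Building a Battery – Proof of Lemma 3.2

The *cell* is the network on $\{1,2,3\}$ with
$$w_{12}=2,\qquad w_{21}=w_{23}=w_{31}=1,$$
and all other weights zero. Let $U_s$ and $L_s$ be the loads of bins 1 and 2 under its stationary law with total load $s$. Appendix B computes these laws exactly, which gives the following.

**Lemma 3.3.** *For all integers $s$ and $y$:*

*(a) $|3U_s-s|\le5$ and $|3L_s-s|\le5$.*

*(b) $L_s\preceq U_s$.*

*(c) $\Pr(L_{3y}=y)>0$ and $\mathbb E[\operatorname{sgn}(U_{3y}-y)]>\mathbb E[\operatorname{sgn}(L_{3y}-y)]$.*

For laws $\mu,\nu$ on $\mathbb Z$, let $\langle\mu,\nu\rangle:=\mathbb E[\operatorname{sgn}(Y-Y')]$, where $Y\sim\mu$ and $Y'\sim\nu$ are independent. Inside these brackets a random variable stands for its law.

Call $g\colon\mathbb Z\to[-1,1]$ *admissible* if it is non-decreasing with limits $-1$ and $1$. By Lemma A.2, there is then a unique law $\sigma=\sigma[g]$ with
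$$\sigma(s)\big(1-g(s)\big)=\sigma(s+1)\big(1+g(s+1)\big)\qquad\text{for all }s.\tag{1}$$
For a law $\mu$, the function $g_\mu(s):=\langle L_s,\mu\rangle$ is admissible by Lemmas A.1(b) and 3.3(a). Define
$$T\mu:=\sum_s\sigma[g_\mu](s)\cdot\operatorname{law}(U_s).$$
Informally, $T\mu$ is the law of bin 1 when bin 2 is very weakly connected to a source whose load has law $\mu$. By Lemmas A.1(b) and A.2(c,d), the map $T$ preserves $\preceq$ and is continuous under convergence in law.

We first show that iterates of $T$ arise from finite networks. Consider networks $G_1,G_2,\dots$, where $G_k$ has marked bins $u_k$ and $v_k$. We say that they *realize* $\mu$ if, for every fixed $m$ and under $\pi_m$, the load of $v_k$ converges in law to $\mu$ and $\limsup_k\mathbb E|x_{u_k}|\le2$.

**Lemma 3.4.** *There is a law $\mu_0$ such that every $\mu_j:=T^j\mu_0$ is realized by some sequence of networks. For $j\ge1$, the sequence can be chosen so that also $\mathbb E|x_{v_k}-z|\to\sum_y\mu_j(y)|y-z|$ for all fixed $m$ and $z$.*

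*Proof.* Take the complete network on $k$ bins with unit weights, and let $u_k=v_k$ be bin 1. Stationarity, symmetry and Lemma A.1(c) give $\mathbb E|x_1-x_2|\le2$, and hence $\mathbb E|x_1-m/k|\le2$. Along a subsequence, the law of $x_1$ under $\pi_0$ therefore converges to some law $\mu_0$. In the monotone coupling of $\pi_m$ and $\pi_{m+1}$, the extra ball lies in bin 1 with probability $1/k$. So the limit is $\mu_0$ for every fixed $m$.

Now let $(G_k)$ realize $\mu$. Add a new cell to $G_k$, and connect its bin 2 with $v_k$ by weight $\eta>0$ in both directions. Fix $k$ and the total load $m$, and let $\eta\to0$.

By Lemma A.1(a), the stationary laws are supported on a fixed finite set. Every limit point is stationary for the two parts running independently. It thus has the form
$$\sum_s\sigma(s)\;\pi^{G_k}_{m-s}\otimes\pi_s^{\rm cell}.\tag{2}$$
For each $\eta$, the stationary flux from cell load $s$ to $s+1$ equals the reverse flux. Dividing by $\eta$ and passing to the limit shows that $\sigma$ satisfies (1) for
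$$g_k(s):=\big\langle L_s,\ \text{law of }x_{v_k}\text{ under }\pi^{G_k}_{m-s}\big\rangle .$$
This function is admissible by Lemma A.1(b). Hence $\sigma=\sigma[g_k]$, and the stationary laws converge to (2). Choose a rational $\eta_k>0$ so that, for all $|m|\le k$, the stationary law can be coupled with (2) at expected $\ell_1$-distance at most $1/k$.

Finally, fix $m$ and let $k\to\infty$. Then $g_k\to g_\mu$ pointwise. By Lemma A.2(d), $\sigma[g_k]\to\sigma[g_\mu]$ with uniformly geometric tails. So the load of bin 1 of the new cell converges to $T\mu$, together with its absolute first moments.

Lemma A.1(b) gives $\mathbb E_{\pi_{m-s}}|x_{u_k}|\le\mathbb E_{\pi_m}|x_{u_k}|+|s|$ in $G_k$. By dominated convergence in (2), the bound $\limsup_k\mathbb E|x_{u_k}|\le2$ is preserved. Marking $u_k$ and the new bin 1 therefore realizes $T\mu$. ∎

**Lemma 3.5.** *The sequence $(\mu_j)$ is not tight.*

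*Proof.* We first show that $\langle T\nu,\nu\rangle>0$ for every law $\nu$. Let $\sigma=\sigma[g_\nu]$. Lemma A.2(b) gives $\sum_s\sigma(s)\langle L_s,\nu\rangle=0$, so
$$\langle T\nu,\nu\rangle=\sum_s\sigma(s)\big(\langle U_s,\nu\rangle-\langle L_s,\nu\rangle\big).$$
No term is negative, by Lemma 3.3(b). Pick $y$ with $\nu(y)>0$. Lemma 3.3(c) gives $|g_\nu(3y)|<1$, and so $\sigma(3y)>0$ by Lemma A.2(a). By Lemma 3.3(b,c), the term for $s=3y$ is then positive.

Suppose that $(\mu_j)$ is tight. Then $\nu_J[y,\infty):=\inf_{j\ge J}\mu_j[y,\infty)$ defines probability laws $\nu_0\preceq\nu_1\preceq\cdots$, and they converge to a probability law $\nu$. For all $j\ge J$ we have $T\nu_J\preceq T\mu_j=\mu_{j+1}$. Hence $T\nu_J\preceq\nu_{J+1}\preceq\nu$, and continuity gives $T\nu\preceq\nu$. But then $\langle T\nu,\nu\rangle\le\langle\nu,\nu\rangle=0$, a contradiction. ∎

**Lemma 3.6.** *There are an absolute constant $D$ and reals $z_j$ such that $\sum_y\mu_j(y)|y-z_j|\le D$ for all $j\ge1$.*

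*Proof.* Let $S_j\sim\sigma_j:=\sigma[g_{\mu_{j-1}}]$. Let $m_j$ be an integer median of $S_j$, and let $d_j:=\mathbb E|S_j-m_j|<\infty$. By Lemma 3.3(a), it suffices to bound $d_j$ and take $z_j:=m_j/3$.

Let $q:=\max_s\sigma_j(s)$. At least half of the mass lies within distance $2d_j$ of $m_j$, so $1/q\le8d_j+2$. The law $\sigma_j$ is log-concave. On its support, $\sigma_j(s)/\Pr(S_j\ge s)$ is therefore non-decreasing and $\sigma_j(s)/\Pr(S_j\le s)$ is non-increasing. Comparing with a mode gives
$$\sigma_j(s)\ge q\min\big(\Pr(S_j\ge s),\Pr(S_j\le s)\big).$$
It follows that $\Pr(S_j>m_j+r)$ and $\Pr(S_j<m_j-r)$ are both at most $\frac12(1-q)^r$ for every integer $r\ge0$.

Let $g:=g_{\mu_j}$. By Lemma 3.3(a), $L_s-U_{s'}$ has the sign of $s-s'$ whenever $|s-s'|\ge11$. Hence
$$g(s)\operatorname{sgn}(s-m_j)\ge1-(1-q)^r\qquad\text{if }|s-m_j|\ge11+r.$$
Put $\theta:=1-(1-q)^{200}$, so that $1/\theta\le1+1/(200q)$. The cases $r=0$ and $r=200$, together with $|g|\le1$, show that for all $s$,
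$$(s-m_j)\,g(s)\ge\theta\,(|s-m_j|-211)-11 .$$
By Lemma A.2(b), the left side has mean $1/2$ under $\sigma_{j+1}$. Thus
$$d_{j+1}\le\mathbb E|S_{j+1}-m_j|\le211+\frac{12}\theta\le223+\frac{12(8d_j+2)}{200}\le224+\frac{d_j}2 .$$
So $d_j\le\max(d_1,448)$ for all $j$. ∎

*Proof of Lemma 3.2.* By Lemmas 3.5 and 3.6, the $z_j$ are unbounded. Choose $j$ with $|z_j|\ge K_0$. Lemma 3.4 gives a network with bins $u,v$ such that $\mathbb E|x_u|\le3$ and $\mathbb E|x_v-z_j|\le D+1$ under $\pi_0$. Give these bins the offsets $0$ and $z_j$, and let $i_+$ be the one with the larger offset. Since $\bar x=0$ under $\pi_0$, the mean of $\operatorname{err}$ is at most $D+4$.

For $0\le m\le|V|$, Lemma A.1(b) couples $x\sim\pi_0$ and $x'\sim\pi_m$ with $x\le x'$ and $\mathbb E[x'_i-x_i]\le1$ for every $i$. Moreover, $\bar x'\in[0,1]$. So the mean of $\operatorname{err}$ under $\pi_m$ is at most $C_0:=D+8$. All other $m$ follow by adding a constant to every load. ∎

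### 3.2 Connecting the Batteries

Let $h_0\in(0,1]$ be the absolute constant from Lemma 3.8 below, and let $C_1:=24C_0+75$. We fix a battery with
$$K\ge100\,C_1/h_0$$
and let $M$ be its number of bins. Until the end of the proof of Lemma 3.11, the constants in $O(\cdot)$ depend only on this battery.

The next lemma turns the stationary error bound into a drift condition that holds in every state. It and the following two lemmas are proved in Appendix B. We write $\tilde x$ for the vector with entries $\max(x_i,1)$.

**Lemma 3.7.** *There are a function $W$ on the battery's configurations and a constant $\zeta>0$ such that:*

*(a) $W\ge\zeta\exp(\zeta\operatorname{err})$.*

*(b) $\mathcal LW\le C_0+2-\operatorname{err}-\zeta W$.*

*(c) $W(x')\le O(1)\cdot W(x)$ whenever $\|x'-x\|_\infty\le M+3$.*

*(d) $W(\tilde x)\le W(x)+O(1)$.*

**Lemma 3.8.** *There is an absolute constant $h_0\in(0,1]$ with the following property. Let $k\ge144$ be even, let $N\ge4k$, and put $\ell:=N/k$ and $h:=h_0/\ell$. Then there are a connected graph $H$ on $N$ nodes with maximum degree 3, a root node, and an integer $R\ge\frac\ell4\log_2k$ such that, with $\operatorname{ht}(v):=\max(0,R-\operatorname{dist}(\mathrm{root},v))$:*

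*(a) Every set $S$ of at most $N/2$ nodes has at least $h|S|$ boundary edges.*

*(b) At most $N/2$ nodes have positive height $\operatorname{ht}(v)$.*

*(c) The average height is at least $\ell/30$.*

**The Matrix.** Let $p>0$ be a rational constant, sufficiently small in terms of the battery. Place one copy of the battery on each node of $H$, so that $n=MN$. Define $P$ as follows.

- Within a copy, set $P_{ij}:=p\,w_{ij}$ for $i\neq j$.
- For each edge $vv'$ of $H$, create one *link*. If $\operatorname{ht}(v')=\operatorname{ht}(v)+1$, it joins $i_+$ of copy $v$ to $i_-$ of copy $v'$. If the heights are equal, it joins the two bins $i_-$. For a link $ij$, set $P_{ij}:=P_{ji}:=p^2$.
- Set all other off-diagonal entries to zero, and choose the diagonal so that the rows sum to one.

Every bin has equal incoming and outgoing weight, so $P$ is doubly stochastic. For small $p$, its diagonal entries lie in $[1/2,1)$. It is $\Delta$-regular for an absolute constant $\Delta$, because $p$ and the $w_{ij}$ are fixed rationals.

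**Lemma 3.9.** *The matrix $P$ has expansion at least $h/(10M\Delta)$.*

### 3.3 Bounding the Load – Proof of Theorem 3.1

We now return to the leaky bins process. For a configuration $x$, let $x^v$ be its restriction to copy $v$. Write $e_v:=\operatorname{err}(x^v)$ and $W_v:=W(x^v)$. The *shortfall* of copy $v$ is
$$y_v:=K\operatorname{ht}(v)-\bar x^v .$$
For a link from bin $i$ in copy $v$ to bin $j$ in copy $v'$, the choice of endpoints ensures
$$\big|(x_i-x_j)-(y_{v'}-y_v)\big|\le e_v+e_{v'}.\tag{3}$$
Up to these errors, a link therefore favors the copy with the larger shortfall.

Let $\alpha:=h/(2C_1)$, $\omega:=\alpha^2p^2/M$, and $f_v:=\exp(\alpha y_v)$. We use the potentials
$$\Psi(x):=\sum_vf_v\qquad\text{and}\qquad\Gamma(x):=\sum_vf_v\Big(1+\frac{24\omega}p\,W_v\Big).$$
In the next two lemmas we assume, for a sufficiently large constant $\ell_0$, that
$$\ell\ge\ell_0\qquad\text{and}\qquad\varepsilon\le\frac{\alpha p^2}M=\frac{h_0p^2}{2C_1M\ell}.\tag{4}$$
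The first condition makes $\alpha$ as small as we need. The loads after the deletions of round $t+1$ are $\tilde X_i(t)-1$, so $\tilde X$ is itself a Markov chain.

**Lemma 3.10 (Negative Drift).** *Under (4),*
$$\mathbb E\big[\Gamma(\tilde X(t+1))\mid\tilde X(t)=x\big]\le\Gamma(x)+\omega C_1\big(2N-\Psi(x)\big).$$

*Proof.* Primes denote values at $X(t+1)$. For $j\ne i$, generator $i$ places a ball in bin $j$ with probability
$$\lambda P_{ij}\sum_lP_{il}\big(1+\operatorname{sgn}(x_l-x_j)\big)=P_{ij}\big(1+\operatorname{sgn}(x_i-x_j)+O(p)\big).\tag{5}$$
This probability is at most $2P_{ij}$.

*Step 1: The change of $\Psi$.* Let $\xi_v$ be the change of the total load of copy $v$ from $x$ to $X(t+1)$. Let $Z_v$ count the generators of $v$ that place no ball in $v$, plus the other generators that place a ball in $v$. Then $\xi_v\geq-M$ and $|\xi_v|\le Z_v$. The variable $Z_v$ is a sum of independent indicators with mean at most $M\varepsilon+12p^2\le13p^2\le1$. Hence $\mathbb E[\xi_v^2]\le26p^2$.

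Let $J_{vv'}=-J_{v'v}$ be the expected net number of balls sent from $v$ to $v'$ over their link $ij$. Then
$$\mathbb E[\xi_v]=-M\varepsilon-\sum_{v'\sim v}J_{vv'},\qquad J_{vv'}=p^2\big(2\operatorname{sgn}(x_i-x_j)+O(p)\big).$$
We take $p$ so small that this $O(p)$ term has absolute value at most one. Now use $f'_v=f_v\exp(-\alpha\xi_v/M)$, the bound $\exp(z)\le1+z+z^2$ for $z\le1$, and $\alpha\varepsilon\le\omega$. This gives
$$\mathbb E[\Psi'-\Psi]\le27\omega\Psi-\frac\alpha M\sum_{vv'\in E(H)}J_{vv'}(f_{v'}-f_v).\tag{6}$$

Consider an edge $vv'$, named so that $e_v\ge e_{v'}$. If $|y_{v'}-y_v|>e_v+e_{v'}$, then (3) gives $J_{vv'}(f_{v'}-f_v)\ge p^2|f_{v'}-f_v|$. Otherwise this product is at least $-3p^2|f_{v'}-f_v|$, and Lemma 3.7(a) gives, for small $\alpha$,
$$|f_{v'}-f_v|\le f_v\big(\exp(2\alpha e_v)-1\big)\le f_v\big(2\alpha e_v+O(\alpha^2)W_v\big).$$
Each node has at most three edges, so
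$$\sum_{vv'}J_{vv'}(f_{v'}-f_v)\ge p^2\Big(\sum_{vv'}|f_{v'}-f_v|-\sum_vf_v\big(24\alpha e_v+O(\alpha^2)W_v\big)\Big).$$

Loads are non-negative, so $f_v>1$ implies $\operatorname{ht}(v)>0$. By Lemma 3.8(a,b),
$$\sum_{vv'}|f_{v'}-f_v|\ge\int_1^\infty h\,|\{v:f_v>z\}|\,dz\ge h(\Psi-N).$$
Substituting into (6) and using $h/\alpha=2C_1$, we obtain
$$\mathbb E[\Psi'-\Psi]\le\omega\Big(-2C_1(\Psi-N)+\sum_vf_v\big(27+24e_v+O(\alpha)W_v\big)\Big).\tag{7}$$

*Step 2: The change of $f_vW_v$.* Outside an event of probability $O(p^2)$, we have $Z_v=0$ and at most one generator of copy $v$ misses its own bin. In that case $f_v$ is unchanged, and $x^v$ either stays the same or changes by one move within the copy. By (5), the move from $i$ to $j$ occurs with probability $p\,w_{ij}(1+\operatorname{sgn}(x_i-x_j))+O(p^2)$.

On the exceptional event, $f'_vW'_v=O(f_vW_v)$ by Lemma 3.7(c). For small $p$, Lemma 3.7(b) therefore gives
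$$\mathbb E[f'_vW'_v-f_vW_v]\le f_v\big(p\,\mathcal LW(x^v)+O(p^2)W_v\big)\le pf_v\Big(C_0+2-e_v-\frac\zeta2W_v\Big).\tag{8}$$
We multiply (8) by $24\omega/p$, sum over $v$, and add (7). The terms with $e_v$ cancel. For small $\alpha$, the coefficient of $W_v$ is negative. Since $27+24(C_0+2)=C_1$, we get
$$\mathbb E[\Gamma'-\Gamma]\le\omega C_1(2N-\Psi).$$

*Step 3: Empty bins.* It remains to show that passing from $X(t+1)$ to $\tilde X(t+1)$ does not increase $\Gamma$. This step affects only copies with an empty bin. For such a copy, $f_v$ is multiplied by at most $\exp(-\alpha/M)$. By Lemma 3.7(d), the factor $1+24\omega W_v/p$ is multiplied by at most $1+O(\alpha^2)$. For small $\alpha$, the product does not increase. ∎

**Lemma 3.11.** *Under (4), the stationary distribution satisfies*
$$\Pr\big(\max_iX_i\ge\ell\ln k\big)\ge1-4/k^2\qquad\text{and}\qquad\mathbb E[\bar X]\ge\ell .$$

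*Proof.* Sum Lemma 3.10 over the first $t$ rounds, divide by $t$, and let $t\to\infty$. We have $\Gamma\ge0$, the function $\Psi$ is bounded on non-negative configurations, and $X(t)$ converges in law by Theorem 2.1. So in the stationary distribution,
$$\mathbb E[\Psi(\tilde X)]\le2N.\tag{9}$$
The choice of $K$ gives $K\ge100$ and $\alpha K\ge50/\ell$. Also $R\ge\frac\ell4\log_2k\ge\ell$.

Some node has height zero. A shortest path from the root to that node contains at least $R/2$ nodes of height at least $R/2$. If no entry of $\tilde X$ exceeds $KR/4$, then each of these nodes has shortfall at least $KR/4$, and so
$$\Psi(\tilde X)\ge\frac R2\exp\Big(\frac{\alpha KR}4\Big)\ge\frac\ell2\,k^3=\frac{Nk^2}2 .$$
By (9) and Markov's inequality, this happens with probability at most $4/k^2$. Since $KR/4\ge\ell\ln k>1$, the first claim follows.

By (9) and Jensen's inequality, the expected average shortfall of $\tilde X$ is at most $(\ln2)/\alpha\le K\ell/50$. With Lemma 3.8(c) and $X_i\ge\tilde X_i-1$, we obtain
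$$\mathbb E[\bar X]\ge\frac{K\ell}{30}-\frac{K\ell}{50}-1\ge\ell.\qquad∎$$

The remaining logarithmic terms have a direct proof.

**Lemma 3.12.** *Let $\lambda\in[1/4,1)$, and let $P$ be $\Delta$-regular with no entry equal to one. In the stationary distribution, $\mathbb E[\bar X]=\Omega(\ln(1/\varepsilon))$, and w.h.p. $\max_iX_i=\Omega(\ln n)$. The constants depend only on $\Delta$.*

*Proof.* In each round, independently of the past, a given bin is sampled by no ball with probability at least $\beta:=\Delta^{-2\Delta}$. By stationarity, $\Pr(X_i=0)\ge\beta^r\Pr(X_i\le r)$ for every $r\in\mathbb N$. The total load has finite mean, so arrivals and deletions balance, and the expected fraction of empty bins is $\varepsilon$.

Take $r:=\lfloor\ln(1/\varepsilon)/(2\ln(1/\beta))\rfloor$. The expected fraction of bins with load at most $r$ is then at most $\sqrt\varepsilon\le\sqrt{3/4}$. Hence $\mathbb E[\bar X]=\Omega(r+1)$.

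For the second claim, assign to each bin two generators that can sample it. We can greedily select at least $n/(2\Delta)$ bins whose pairs are disjoint. With probability at least $(4\Delta^2)^{-2}$, both generators of a pair create a ball and draw their assigned bin twice. This increases the load of that bin.

Let $r':=\lfloor\ln n/(4\ln(4\Delta^2))\rfloor$. For a selected bin, the event above occurs in each of the last $r'$ rounds with probability at least $n^{-1/2}$, independently of the other selected bins. So some load is at least $r'$ with probability at least $1-\exp(-\sqrt n/(2\Delta))$. ∎

*Proof of Theorem 3.1.* Let $N:=n/M$ and $\gamma':=\min(\gamma,\phi_0)\ge\phi$. Let $k$ be the least even integer that is at least $144+C_2\gamma'N$, where
$$C_2:=\max\Big(\frac{10M\Delta}{h_0},\ \frac{2C_1M}{h_0p^2}\Big).$$
Then $C_2\gamma'\le1/\ell\le146/N+C_2\gamma'$. For small $\phi_0$ and large $n_0$, this gives $\ell\ge\max(\ell_0,4)$. Take the matrix $P$ from Section 3.2. By Lemma 3.9, its expansion is at least $\gamma'\ge\phi$.

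Lemma 3.12 provides the term $\ln(1/\varepsilon)$ in (a) and (b). It remains to obtain the terms that involve $\gamma$.

If $\gamma>\phi_0$, then $1/\gamma=O(1)$ and $\ln(1+\gamma n)/\gamma=O(\ln n)$. Since $\ln(1/\varepsilon)\ge\ln(4/3)$, Lemma 3.12 gives all three claims.

If $\gamma\le\phi_0$, then $\varepsilon\le\gamma\le1/(C_2\ell)$, so (4) holds. Moreover, $k=\Theta(1+\gamma n)$ and $k\ge144$. Hence
$$\ell=\Theta\big(\min(n,1/\gamma)\big)\qquad\text{and}\qquad\ell\ln k=\Theta\Big(\frac{\ln(1+\gamma n)}\gamma\Big).$$
Lemma 3.11 now gives (a) and (b). If $\gamma n\ge n^\delta$, then its failure probability is $O(n^{-2\delta})$ and $\ln(1+\gamma n)\ge\delta\ln n$. This gives (c). ∎

## A Auxiliary Results

**Lemma A.1.** *Consider the exchange process of a network on $V$.*

*(a) From every state of total load $m$, the process converges to the same stationary law $\pi_m$. Its support lies in a finite set that depends only on $V$ and $m$, and not on the weights.*

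*(b) There is a coupling of $x\sim\pi_m$ and $x'\sim\pi_{m+1}$ with $x\le x'$. The law $\pi_{m+|V|}$ arises from $\pi_m$ by adding one to every load.*

*(c) The function $Q(x):=\sum_i(x_i-\bar x)^2$ satisfies $\mathcal LQ(x)\le\sum_{i\ne j}w_{ij}(4-2|x_i-x_j|)$.*

*Proof.* (a) Let $\Sigma_k(x)$ be the sum of the $k$ largest loads, and fix integers $z_1>\dots>z_{|V|}$. We claim that every move preserves the property that $\Sigma_k(x)\le z_1+\dots+z_k$ for all $k$.

A move can increase $\Sigma_k$ only by one, and only if the $k$-th and $(k+1)$-th largest loads are equal. If the $k$-th constraint is tight, then these loads are at least $z_k$ and at most $z_{k+1}$, respectively. So they differ, which proves the claim. Taking $z_k=\max_ix_i+|V|-k$ shows that the maximum load never exceeds its initial value by more than $|V|-1$. In particular, only finitely many states are reachable from any start.

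Call a state *flat* if its loads differ by at most one. In a state that is not flat, take a shortest directed path from a fullest bin to a bin with at least two balls fewer. Its inner bins are exactly one below the maximum, so a ball can be passed along it. This reduces $\sum_ix_i^2$. Hence every state leads to a flat state.

In a flat state, any high bin and any low bin can exchange their loads. To do so, take a simple directed path from the former to the latter, and advance the surplus balls on it, starting with the last. So all flat states of total $m$ communicate. Thus there is exactly one closed class, and all its loads are less than $\lceil m/|V|\rceil+|V|$.

(b) Give each pair $(i,j)$ a clock of rate $2w_{ij}$. When it rings, draw a fair bit $\chi$ and move a ball from $i$ to $j$ if $x_i-x_j\ge\chi$. Both new loads are non-decreasing functions of the integers $x_i$ and $x_j$. So two copies that share their clocks and bits stay ordered, and (a) gives the coupling. The second claim holds because the rates depend only on load differences.

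(c) A move from $i$ to $j$ changes $Q$ by $2-2(x_i-x_j)$. The weights are balanced, so $\sum_{i\neq j}w_{ij}(x_i-x_j)=0$. Hence
$$\mathcal LQ=\sum_{i\ne j}w_{ij}\big(2+2\operatorname{sgn}(x_i-x_j)-2|x_i-x_j|\big).\qquad∎$$

**Lemma A.2.** *For every admissible $g$, exactly one law $\sigma=\sigma[g]$ satisfies (1). It has the following properties.*

*(a) It is log-concave, has geometrically bounded tails, and is positive wherever $|g|<1$.*

*(b) $\sum_s\sigma(s)g(s)=0$ and $\sum_s\sigma(s)\,s\,g(s)=1/2$.*

*(c) If $g'$ is admissible and $g\ge g'$, then $\sigma[g]\preceq\sigma[g']$.*

*(d) If admissible functions $g_k$ converge pointwise to $g$, then $\sigma[g_k]\to\sigma[g]$. Moreover, there is an $s_0$ such that $\sigma[g_k](s)\le3^{s_0-|s|}$ for all $s$ and all large $k$.*

*Proof.* Equation (1) forces $\sigma$ to vanish outside the interval from $\sup\{s:g(s)=-1\}$ to $\inf\{s:g(s)=1\}$, which may be unbounded. Inside this interval, it prescribes the positive ratios
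$$\frac{\sigma(s+1)}{\sigma(s)}=\frac{1-g(s)}{1+g(s+1)}.$$
These ratios are non-increasing. If $g(s_0)>1/2$ and $g(-s_0)<-1/2$, then $\sigma$ shrinks by a factor of at least 3 per step beyond $\pm s_0$. This gives existence, uniqueness and (a).

The law $\sigma$ is the limiting distribution of the birth–death chain with upward rate $1-g(s)$ and downward rate $1+g(s)$. Under this chain, the drifts of $s$ and $s^2$ are $-2g(s)$ and $2-4sg(s)$. Both have stationary mean zero, which gives (b). The monotone coupling of two birth–death chains gives (c).

For (d), the same $s_0$ works for all large $k$, which gives the tail bound. Every limit point of $\sigma[g_k]$ is therefore a probability law. It satisfies (1), so it equals $\sigma[g]$. ∎

**Theorem A.3 (Bollobás [7]).** *There is a constant $h_*>0$ such that, for every even $k\ge4$, some simple 3-regular graph on $k$ nodes has at least $h_*|S|$ edges leaving each set $S$ of at most $k/2$ nodes.*

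The result in [7] covers all large $k$. For the finitely many others, any connected 3-regular graph suffices after reducing $h_*$.

## B Missing Proofs for the Lower Bound

*Proof of Lemma 3.3.* The map $(x_1,x_2,x_3)\mapsto(-x_2,-x_1,-x_3)$ preserves the transition rates of the cell. So $(U_{-s},L_{-s})$ has the law of $(-L_s,-U_s)$. By this symmetry and Lemma A.1(b), it suffices to treat $s=0$ and $s=1$.

The tables list the closed classes with all their transitions. For each state, its weight times its total exit rate equals the weighted sum of its incoming rates. The weights are therefore proportional to the stationary probabilities.

| State ($s=0$) | Transitions (rate) | Weight |
|---|---|---|
| $O=(0,0,0)$ | $A(2),B(1),C(1),D(1)$ | 12 |
| $A=(-1,1,0)$ | $O(2),E(2),F(2)$ | 4 |
| $B=(1,-1,0)$ | $O(4)$ | 7 |
| $C=(0,-1,1)$ | $E(4),B(2)$ | 4 |
| $D=(1,0,-1)$ | $F(4),B(2)$ | 4 |
| $E=(-1,0,1)$ | $C(2),O(2)$ | 6 |
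| $F=(0,1,-1)$ | $D(2),O(2)$ | 6 |

| State ($s=1$) | Transitions (rate) | Weight |
|---|---|---|
| $a=(1,0,0)$ | $b(4),e(1)$ | 8396 |
| $b=(0,1,0)$ | $a(2),c(2),f(1)$ | 8480 |
| $c=(0,0,1)$ | $d(2),e(1),a(2)$ | 7840 |
| $d=(-1,1,1)$ | $c(2),g(1),b(2)$ | 3136 |
| $e=(1,-1,1)$ | $c(4),h(1)$ | 3404 |
| $f=(1,1,-1)$ | $i(2),j(1),a(2)$ | 2544 |
| $g=(-1,0,2)$ | $k(2),c(2)$ | 1176 |
| $h=(2,-1,0)$ | $a(4)$ | 1063 |
| $i=(0,2,-1)$ | $f(2),b(2)$ | 1272 |
| $j=(2,0,-1)$ | $f(4),h(2)$ | 424 |
| $k=(0,-1,2)$ | $g(4),e(2)$ | 392 |

Summing the weights gives the following tails.

| | $\ge-1$ | $\ge0$ | $\ge1$ | $\ge2$ |
|---|---|---|---|---|
| $U_0$ | 43 | 33 | 11 | 0 |
| $L_0$ | 43 | 32 | 10 | 0 |
| $U_1$ | 38127 | 33815 | 15831 | 1487 |
| $L_1$ | 38127 | 33268 | 15432 | 1272 |

Parts (a) and (b) can be read off the tables. For (c), we have $\Pr(L_0=0)=22/43$ and $\mathbb E[\operatorname{sgn}U_0]=-\mathbb E[\operatorname{sgn}L_0]=1/43$. ∎

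*Proof of Lemma 3.7.* All functions in this proof are invariant under adding a constant to every load, and we identify states accordingly. Then only finitely many states have $Q$ below any given bound.

The network is connected, so $\sum_{i\ne j}w_{ij}|x_i-x_j|=\Omega(\sqrt Q)$. By Lemma A.1(c) and concavity,
$$\mathcal L\sqrt{1+Q}\le\frac{\mathcal LQ}{2\sqrt{1+Q}}\le-\Omega(1)$$
outside a finite set. A move changes $\sqrt{1+Q}$ by at most $\sqrt2$, and the total rate is bounded. Hence, for suitably small $\theta,\kappa,\eta>0$, the function $W_1:=\kappa\exp(\theta\sqrt{1+Q})$ satisfies
$$\mathcal LW_1\le1-3\eta W_1$$
in every state.

We have $\operatorname{err}\le2\sqrt Q+|o_+|+|o_-|$. So for large $B$, the function $\psi:=\min(\operatorname{err},B)$ satisfies $\operatorname{err}\le\psi+\eta W_1$. For $r>0$ and the exchange process $x(t)$ started in $x$, define
$$W_2(x):=\int_0^\infty e^{-rt}\,\mathbb E[\psi(x(t))]\,dt .$$
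Then $0\le rW_2\le B$ and $\mathcal LW_2=rW_2-\psi$.

As $r\to0$, the value $rW_2(x)$ tends to a stationary mean of $\psi$, which is at most $C_0$. Only finitely many states have $\eta W_1<B$. We can therefore fix $r$ such that $rW_2\le C_0+1+\eta W_1$ in every state. For $W:=W_1+W_2$, this gives
$$\mathcal LW\le C_0+2-\operatorname{err}-\eta W_1 .$$

Since $W_2$ is bounded and $W_1\ge\kappa$, we have $W_1\le W\le O(W_1)$. This proves (a), (b) and (c) for small $\zeta$. For (d), note that $Q(x)=\frac1{2M}\sum_{i,j}(x_i-x_j)^2$. Hence $Q(\tilde x)\le Q(x)$, and so $W(\tilde x)\le W(x)+B/r$. ∎

*Proof of Lemma 3.8.* Take the graph from Theorem A.3, and call its $k$ nodes *branch nodes*. Replace its $3k/2$ edges by paths of total length $N+k/2$, with lengths as equal as possible. The resulting graph $H$ has $N$ nodes. The average path length is $(2\ell+1)/3$ and $\ell\ge4$, so all lengths lie in $[\ell/2,\ell]$.

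(a) Let $S$ have $b$ boundary edges. Among $S$ and its complement, let $S'$ be one with at most $k/2$ branch nodes. Then $S'$ has at most $b/h_*$ branch nodes. A path that meets $S'$ either contains a boundary edge or lies entirely in $S'$, so there are at most $b+3b/h_*$ such paths. Thus $|S|\le|S'|\le2\ell b(1+3/h_*)$, and we can take $h_0:=1/(2+6/h_*)$.

(b) Choose a branch node as the root. Let $R$ be the largest integer such that at most $N/2$ nodes have distance less than $R$ from it. Then (b) holds by definition.

To bound $R$, note that the nodes at distance less than $j\ell/2$ lie in a connected union of at most $3(2^j-1)$ paths. So there are at most $3\cdot2^j\ell$ of them. For $j:=\lfloor\log_2(k/6)\rfloor$, this number is at most $N/2$. Since $k\ge144$, we have $j\ge\frac12\log_2k$. Hence $R\ge\frac\ell4\log_2k\ge\ell$.

(c) Let $r:=\lfloor\ell/2\rfloor\ge\ell/3$. Branch nodes are at least $r$ apart, so each node has at most four nodes at distance exactly $r$ from it. By the maximality of $R$, more than $N/2$ nodes lie within distance $R$ of the root. Each of them either has height at least $r$, or is at distance exactly $r$ from such a node. So more than $N/10$ nodes have height at least $r$. ∎

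*Proof of Lemma 3.9.* The value $A(S)$ is unchanged by complementing $S$, so assume $|S|\le n/2$. Let $b$ be the number of pairs $(i,j)$ that are separated by $S$ and have $P_{ij}>0$. Each contributes at least $P_{ii}P_{ij}\ge1/(2\Delta)$ to $A(S)$. Hence $A(S)\ge b/(2\Delta)$.

At most $b$ copies are split by $S$. Let $S_H$ be the set of nodes whose copies lie entirely in $S$, so that $|S_H|\le N/2$. An edge of $H$ leaving $S_H$ either ends in a split copy or has its link separated by $S$. By Lemma 3.8(a), $h|S_H|\le4b$. Therefore $|S|\le M(|S_H|+b)\le5Mb/h$, and so $A(S)\ge h|S|/(10M\Delta)$. ∎
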